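# Channels with Markov Deletions: Capacity Lower Bounds and the Worst-Case Cost of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deletions in DNA storage are correlated, and Morozov and Duman have shown that the Shannon capacity exists when such errors are driven by a finite-state Markov chain. We determine how small this capacity can be. We consider $q$-ary channels with deletions only. The deletion probability has average $\delta$ and is set by an irreducible, aperiodic, input-independent Markov chain with $s$ states. We prove that the capacity is at least $c(1-\delta)(\log q)/s$ for an absolute constant $c>0$, whatever the transition probabilities are. The constant can be taken to tend to one as $q\to\infty$, uniformly in $s$. For every $s$, $q$ and $\eta>0$, we also construct a channel, with $\delta$ close to one, whose capacity is at most $(1+\eta)(1-\delta)(\log q)/s$. Hence, in the worst case over the chain and $\delta$, a memory of $s$ states divides the capacity of the i.i.d. deletion channel by $\Theta(s)$.

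## I. Introduction

Symbols are lost without notice in many systems, including finite-buffer queues, magnetic recording and DNA storage. The deletion channel models such losses: the receiver obtains a subsequence of the input and does not learn which positions are missing.

Most of the literature assumes independent and identically distributed (i.i.d.) deletions, for which Dobrushin [2] proved the coding theorem. Mitzenmacher and Drinea [3] showed that the binary channel with deletion probability $\delta$ has capacity at least $0.1185(1-\delta)$. Thus each received symbol carries a constant amount of information, however few symbols arrive. Rubinstein and Con [4] raised the constant to $0.1221$. Recent lower and upper bounds appear in [5]–[7], and [8] is a survey. These results rely on the independence of the deletions.

Morozov and Duman [1] extended the coding theorem to errors driven by a finite-state Markov chain; see [9] for errors that depend on the input. For a two-state deletion channel, they computed genie-aided upper bounds that exceed the corresponding i.i.d. bounds, and concluded that memory increases the capacity. They gave no lower bound.

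The closest lower bounds that we know of hold for arbitrary input-independent deletion patterns. The subsequence decoder of Diggavi and Grossglauser [10] gives a positive rate for $\delta<1-1/q$. The codes of Guruswami and Li [11] have positive rate for every $\delta<1$, but their guaranteed rate is far below $1-\delta$ when $\delta$ is near one. Neither gives a bound proportional to $1-\delta$, even for two states.

In this paper, we show that the smallest capacity per received symbol, over all $q$-ary Markov deletion channels with $s$ states and all $\delta<1$, is
$$\Theta\!\left(\frac{\log q}{s}\right),$$
with absolute constants. For large $q$ it is $(1-o(1))(\log q)/s$. The main result is the lower bound, which extends the theorem of [3], with a smaller constant, to every deletion channel in the model of [1]. It does not depend on the mixing time or on the smallest transition probability. The matching example shows that the conclusion drawn in [1] does not extend to all Markov deletion channels. Our constants are not optimized and are not numerically competitive with the i.i.d. bounds.

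The lower bound starts from the fact that some state produces a fraction $1/s$ of the received symbols. There are two obstacles to using these symbols. First, the gaps between them may range over many orders of magnitude. We handle this with a hierarchy of random labels whose cost does not depend on the gap distribution. Second, they may be hidden among long stretches of symbols produced by other states. We show that such stretches visit many distinct states in a short window, and that this window can itself carry enough information.

Several ingredients have earlier sources. Subtracting the cost of side information is standard; see [12]. The labels play the role of indices in DNA storage [13], and signaling through symbol frequencies is used for permutation channels [14]. The telescoping argument in our example is an entropy version of the increment argument in the regularity lemma for words [15].

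Section II describes the model. Section III states three propositions on signals, which are proved in the appendices. The main theorems are stated in Section IV and proved in Section V. Section VI compares them with the i.i.d. and genie-aided bounds, and Section VII concludes.

## II. Preliminaries

### A. Notation

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. A *substring* consists of consecutive symbols. The *density* of a binary word is its fraction of ones. For a sequence $X$ and a finite set $\mathcal P$ of positions, $X_{\mathcal P}$ is the word read at these positions from left to right. The symbols $c,c_1,K,K_1,K_2,\dots$ denote positive absolute constants. We fix $\varepsilon=10^{-4}$ throughout.

We use two standard inequalities. By Hoeffding's inequality, a sum of independent variables with values in intervals of lengths $n_i$ exceeds its mean by at least $a$ with probability at most $\exp(-2a^2/\sum n_i^2)$. By the Donsker–Varadhan inequality,
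$$\mathbf E\,2^{F(W,y)}\le 1\ \text{ for all }y\quad\Longrightarrow\quad I(W;Y)\ge \mathbf E F(W,Y).\tag{1}$$

### B. The Markov Deletion Channel

The alphabet is $\{0,\dots,q-1\}$, with $q\ge2$. The states form an irreducible and aperiodic finite Markov chain, independent of the input, with transition matrix $G$ and stationary distribution $\pi$. Given the states, symbols are deleted independently, with probability $d_\sigma\in[0,1]$ in state $\sigma$. The output $Y$ is the word of undeleted symbols. We put
$$\delta=\sum_\sigma\pi_\sigma d_\sigma,\qquad p=1-\delta,$$
and assume $p>0$. By [1, Theorems 1 and 2], the coding capacity does not depend on the initial distribution and equals
$$C=\lim_{n\to\infty}\frac1n\max I(X_1^n;Y).\tag{2}$$
We take the chain to be stationary and indexed by $\mathbb Z$.

### C. Marks and Cycles

An undeleted position is a *survivor*, and the state at that position is its *type*. Thus the types are the states with $d_\sigma<1$. Type $\tau$ has frequency $\nu_\tau=\pi_\tau(1-d_\tau)/p$ among the survivors.

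Let $\mathbf P_\tau$ be the law of the channel given a survivor of type $\tau$ at position $0$. Number the survivors as $\dots<v_{-1}<v_0=0<v_1<\cdots$, and let $Z_i$ be the type of $v_i$. Under $\sum_\tau\nu_\tau\mathbf P_\tau$, the sequence $(Z_i)$ is a stationary Markov chain.

Once a type $\tau$ is fixed, we call its survivors *marks*. A given position is a mark with probability $\lambda=p\nu_\tau$. An interval is *marked* if it contains a mark. A *cycle* runs from one mark up to, but excluding, the next. Under $\mathbf P_\tau$, the cycles are i.i.d. Let $T$ be the number of positions in a cycle and $N\ge1$ its number of survivors. Define
$$u(\ell)=\frac{\ell}{\mathbf E_\tau\min(T,\ell)},\qquad \kappa_\tau=\mathbf E_\tau N^{\varepsilon},\qquad \kappa=\sum_\tau\nu_\tau\kappa_\tau .$$
All moments of $T$ are finite because the chain is finite. We need some standard renewal facts.

**Proposition 1 (Renewal estimates).**

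(a) *The function $u$ is nondecreasing and $u(1)=1$. For every $a\ge1$, there is a least power of two $\ell$ with $u(\ell)\ge a$, and it satisfies $u(\ell)<2a$.*

(b) *An interval of length $\ell$ is marked with probability $\lambda\ell/u(\ell)$.*

(c) *Under $\mathbf P_\tau$, the expected number of marks in $[0,\ell)$ is at most $2u(\ell)$.*

(d) *Let $\theta$ be uniform on $[\ell]$, or be the first mark of $[\ell]$ given that $[\ell]$ is marked. If $T_1,\dots,T_r$ are copies of $T$ independent of $\theta$, then $\Pr[\theta+T_1+\dots+T_r>\ell]\le r/u(\ell)$.*

*Proof.* The ratio $\mathbf E_\tau\min(T,\ell)/\ell$ decreases from one to zero, and $u(2\ell)\le2u(\ell)$. This gives (a).

The first mark after position $0$ is at $j$ with probability $\lambda\mathbf P_\tau[T\ge j]$. Summing over $j\in[\ell]$ gives (b).

The number of marks in $[0,\ell)$ is the first $j$ for which $\sum_{i\le j}\min(T_i,\ell)\ge\ell$. That sum is less than $2\ell$, so Wald's identity gives (c).

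For uniform $\theta$, the probability in (d) is $\mathbf E\min(\sum_iT_i,\ell)/\ell\le r/u(\ell)$. The first mark has a nonincreasing probability mass function, so it is stochastically no larger than a uniform position. ∎

## III. Signals and Their Properties

This section reduces lower bounds on $C$ to the analysis of a few cycles. A type $\tau$ is fixed throughout. Messages and inputs are always independent of the channel.

Let $W$ be a random message with finitely many values, and let $B\ge1$. A *score of range $B$* is a function $f(w,y)\in[0,B]$ such that
$$\mathbf E\,2^{f(W,y)}\le2\quad\text{for every fixed word }y.$$
We write $f^*(w,y)$ for the maximum of $f(w,y')$ over the substrings $y'$ of $y$.

Our main example is a *list score*. Let $W=(A_1,\dots,A_J)$ have independent entries, uniform on a set of size $Q$. Let each word $y$ determine a list $\mathcal L(y)$ of at most $Q/(2J)$ elements of that set. Then
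$$f(W,y)=\#\{j:A_j\in\mathcal L(y)\}$$
is a score of range $J$, since $\mathbf E2^{f(W,y)}\le(1+\frac1{2J})^J<2$.

**Proposition 2 (Joining marked blocks).** *Let $\ell$ be a power of two, let $W$ and the input $X_1^\ell$ have any joint distribution, and let $f$ be a score of range $B$. Let $Y$ be the output, and put $b=\mathbf E[f^*(W,Y)\mid[\ell]\text{ is marked}]$. Then*
$$C\ge\frac{\lambda}{u(\ell)}\Big(b-K_1\log\big(2Bu(\ell)\kappa_\tau\big)\Big).$$

A *signal* consists of a message $W$, a score $f$, and a random sequence $X\in\{0,1\}^{\mathbb Z}$ whose conditional law given $W$ is shift-invariant.

**Proposition 3 (From cycles to capacity).** *Let $\mathcal P_r$ be the set of survivors in $r$ consecutive cycles under $\mathbf P_\tau$. If a signal of range $B$ satisfies*
$$\mathbf Ef^*(W,X_{\mathcal P_r})\ge b\ge K_2\log(2rB\kappa_\tau),$$
*then $C\ge\lambda b^2/(16rB)$.*

An *$\ell$-grid* is a partition of $\mathbb Z$ into intervals of length $\ell$, called *cells*, with a uniformly random offset. Given a set $\mathcal P$ and an integer $J$, a cell is *full* if it contains at least $J^8$ points of $\mathcal P$.

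**Proposition 4 (A signal for many full cells).** *There is an absolute constant $J_0$ with the following property. For all integers $J\ge J_0$ and $\ell\ge1$, there is a signal of range $J$ such that, for every $\mathcal P$ with $|\mathcal P|\le2^J$,*
$$\mathbf Ef(W,X_{\mathcal P})\ge\frac J3\,\Pr[\text{an $\ell$-grid has at least $J$ full cells}].$$

Propositions 2 and 3 are proved in Appendix A, and Proposition 4 in Appendix B.

## IV. The Main Theorems

**Theorem 1 (Capacity lower bound).** *There are absolute constants $c,K>0$ such that every $q$-ary Markov deletion channel of Section II-B with at most $s$ states satisfies*
$$C\ \ge\ \frac{1-\delta}{s}\,\max\big\{c\log q,\ \ \log q-K\log\log(2q)\big\}.\tag{3}$$
*The bound also holds if $s$ counts only the states with $d_\sigma<1$.*

**Theorem 2 (Tightness).** *For all $q\ge2$, $s\ge1$ and $\eta>0$, there is a $q$-ary Markov deletion channel with $s$ states such that*
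$$C\ \le\ (1+\eta)\,\frac{1-\delta}{s}\,\log q.$$
*It has $0<d_\sigma<1$ in every state, and $G=(1-\gamma)I+\gamma\mathbf 1\pi$ with $0<\gamma<1$, where $\mathbf 1\pi$ is the matrix whose rows all equal $\pi$.*

The chain in Theorem 2 redraws its state from $\pi$ with probability $\gamma$ and otherwise keeps it. It is therefore reversible, and its deletions are nonnegatively correlated. Its value of $\delta$ is close to one and depends on $q$, $s$ and $\eta$. We do not claim that (3) is tight for a fixed $\delta$.

## V. Proofs of the Main Theorems

### A. Proof of Theorem 1

We use only that there are at most $s$ types. For an absolute constant $\kappa_0\ge1$, we prove three bounds:
$$sC/p\ \ge\ \log q-K_1\log(2\kappa\log q),\tag{4}$$
$$sC/p\ \ge\ c_1/\log^{11}(4\kappa),\tag{5}$$
$$sC/p\ \ge\ \kappa\qquad\text{if }\kappa\ge\kappa_0.\tag{6}$$

These imply the theorem. If $\kappa\ge\kappa_0\log q$, then (6) gives $sC/p\ge\log q$. Otherwise, (4) gives $sC/p\ge\log q-K\log\log(2q)$. This proves the second bound in (3), which implies the first once $q$ exceeds an absolute constant. For the remaining $q$, use (5) when $\kappa<\kappa_0$ and (6) when $\kappa\ge\kappa_0$.

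**Step 1. Proof of (4).** Apply Proposition 2 with $\ell=1$ and $W=X_1$ uniform. Let $f(w,y)=\log q$ if $y=w$, and $f(w,y)=0$ otherwise. This is a score, and $b=B=\log q$. Hence, for every type $\tau$,
$$C\ge p\nu_\tau\big(\log q-K_1\log(2\kappa_\tau\log q)\big).$$
Summing over $\tau$ and applying Jensen's inequality gives (4).

**Step 2. Proof of (5).** The types with $\kappa_\tau\le2\kappa$ have total frequency at least $1/2$. Fix one of them with $\nu_\tau\ge1/(2s)$. Let $J=\lceil K_3\log(2\kappa_\tau)\rceil$, with $K_3$ sufficiently large, and choose $\ell$ with $8J^9\le u(\ell)<16J^9$.

Consider $J$ groups of $J^8$ cycles, each group followed by a spacer of $J^{11}$ cycles. In total there are $r\le2J^{12}$ cycles. For an independent $\ell$-grid, we have three estimates.

- The marks of a given group lie in one cell, except with probability $J^8/u(\ell)\le1/(8J)$, by Proposition 1(d).
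- A given spacer covers at least $\ell$ positions, except with probability $2u(\ell)/J^{11}\le1/(8J)$, by Proposition 1(c) and Markov's inequality.
- Since $z\mapsto z^\varepsilon$ is subadditive, $\Pr[|\mathcal P_r|>2^J]\le r\kappa_\tau2^{-\varepsilon J}\le1/8$.

So, with probability at least $1/2$, there are $J$ distinct full cells and $|\mathcal P_r|\le2^J$. The signal of Proposition 4 therefore has expected score at least $J/6$. For large $K_3$, Proposition 3 applies with $b=J/6$ and $B=J$. It gives $C\ge\lambda/(1152J^{11})$, which proves (5).

**Step 3. Choice of a type when $\kappa$ is large.** Assume $\kappa\ge\kappa_0$. In the stationary chain $(Z_i)$, let $N_i=\min\{j\ge1:Z_{i+j}=Z_i\}$, so that $\kappa=\mathbf EN_0^\varepsilon$.

Let $K_4=\sum_m(2m)^\varepsilon m^{-2\varepsilon}$, where $m$ runs over the powers of two. Since $\kappa\le\sum_m(2m)^\varepsilon\Pr[m\le N_0<2m]$, some $m$ satisfies
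$$\alpha:=\Pr[m\le N_0<2m]\ge\kappa\,m^{-2\varepsilon}/K_4 .$$
In particular, $\kappa\le K_4m^{2\varepsilon}$. Put $t=\lfloor m^{1/1000}\rfloor=\lfloor m^{10\varepsilon}\rfloor$. By taking $\kappa_0$ large, we may assume in Steps 3–5 that $t$ exceeds any required absolute constant, and that
$$\kappa\le t,\qquad \alpha^2/2>4/t .$$

Call an index $i$ *long* if $m\le N_i<2m$. Let $U$ be the number of long indices in $(-m,0]$, and define
$$g_\tau=\mathbf E_\tau\big[\mathbf 1\{0\text{ is long}\}\,U/m\big]\in[0,1].$$
Counting pairs of long indices by their later member and using stationarity, we get
$$\alpha^2m^2\le\mathbf EU^2\le2m\,\mathbf E[\mathbf 1\{0\text{ is long}\}U].$$
Hence $\sum_\tau\nu_\tau g_\tau>4/t$. The types with $g_\tau<2/t$ contribute at most $2/t$ to this sum. Those with $\nu_\tau<1/(ts)$ contribute at most $1/t$, and so do those with $\kappa_\tau>t^2$. We can therefore fix a type $\tau$ with
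$$g_\tau\ge2/t,\qquad\nu_\tau\ge1/(ts),\qquad\kappa_\tau\le t^2.\tag{7}$$
From now on, we work under $\mathbf P_\tau$.

Let $a_\sigma$ and $a'_\sigma$ be the probabilities that type $\sigma$ occurs at an index in $(-m,0]$ and in $[1,2m]$, respectively. The two events are independent by the Markov property. The long indices in $(-m,0]$ have distinct types, and each of these types recurs in $[1,2m]$. Thus
$$\sum_\sigma a_\sigma a'_\sigma\ge mg_\tau\ge2m/t,\qquad\text{while}\qquad\sum_\sigma a_\sigma\le m.$$
The types with $a'_\sigma<1/t$ contribute at most $m/t$ to the first sum. It follows that
$$\mathcal T=\{\sigma:a'_\sigma\ge1/t\}\quad\text{satisfies}\quad|\mathcal T|\ge m/t.\tag{8}$$

Define the *window* $\mathcal P=\{v_i:-m\le i<3m\}$. We claim that (6) follows once we find a signal of range $B\le t^{23}$ with
$$\mathbf Ef(W,X_{\mathcal P})\ge b,\qquad b^2/B\ge t^5/2500.\tag{9}$$
Indeed, $\mathbf P_\tau[N\ge m]\ge g_\tau\ge1/t$. So the $t^2$ cycles before position $0$ and the next $3t^2$ cycles cover the window, except with probability $4e^{-t}$. On these $r=4t^2$ cycles, the expectation of $f^*$ is at least $b-4Be^{-t}\ge b/2$. Since $b\ge t$ and $\log(2rB\kappa_\tau)=O(\log t)$, Proposition 3 applies. With (7), it gives
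$$C\ge\frac p{ts}\cdot\frac{b^2}{256\,t^2B}\ge\frac{pt}s\ge\frac{p\kappa}s .$$

**Step 4. Some grid has many full cells.** Define full cells with respect to the window and $J=t^{23}$. Suppose that, for some $\ell$, an $\ell$-grid has at least $J$ full cells with probability at least $t^{-9}$. Here the probability is over both the channel and the offset. Since $4m\le2^J$, Proposition 4 gives (9) with $B=t^{23}$ and $b=t^{14}/3$.

**Step 5. No grid has many full cells.** In the remaining case,
$$\Pr[\text{an $\ell$-grid has at least $J$ full cells}]<t^{-9}\quad\text{for every }\ell.\tag{10}$$
We superimpose several grids, each adapted to one type in $\mathcal T$. Set
$$M=t^7,\qquad Q=t^{124},\qquad h=\lfloor m/t^{58}\rfloor,\qquad k=3Jh .$$
Note that $h\ge t^{942}$ and $k\le3m/t^{35}$.

*A grid for each type.* Let $i_\sigma$ be the first positive index of type $\sigma$. We say that a grid *splits* $\sigma$ if $i=i_\sigma\le2m$ and the cell of $v_i$ contains exactly one of $v_{i-k}$ and $v_{i+k}$.

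Fix $\sigma\in\mathcal T$ and condition on $i=i_\sigma\le2m$. By the strong Markov property, $D^-=v_i-v_{i-k}$ and $D^+=v_{i+k}-v_i$ are independent. Let $\mu_\sigma$ be an integer median of $D^-$. One of the events $D^+\ge\mu_\sigma$ and $D^+\le\mu_\sigma$ has probability at least $1/2$. Hence, with probability at least $1/4$,
$$D^-\le\mu_\sigma\le D^+\qquad\text{or}\qquad D^+\le\mu_\sigma\le D^-.$$
In the first case, the cell of $v_i$ in a $2\mu_\sigma$-grid ends before $v_i+\mu_\sigma$ with probability $1/2$. It then contains $v_{i-k}$ but not $v_{i+k}$. The second case is symmetric. Removing the conditioning, we obtain
$$\Pr[\text{a $2\mu_\sigma$-grid splits }\sigma]\ge1/(8t).\tag{11}$$

*The signal.* The message consists of independent amplitudes $A_1,\dots,A_M$, uniform on $\{1/Q,2/Q,\dots,1\}$. Independently for each $j\in[M]$, the encoder draws a uniform $\sigma_j\in\mathcal T$, a $2\mu_{\sigma_j}$-grid $\Gamma_j$, and an independent uniform sign for each cell of $\Gamma_j$. Let $\xi_j(v)$ be the sign at position $v$. Given these choices, the input bits are independent, with
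$$\Pr[X_v=1]=\frac12+\frac1{2M}\sum_{j=1}^MA_j\xi_j(v).\tag{12}$$

Cut a word $y$ of length $4m$ into consecutive *frames* of length $h$, discarding the remainder. There are at most $5t^{58}$ frames. For each ordered pair of frames, let $\Delta$ be the difference of their densities. Put into $\mathcal L(y)$ an amplitude nearest to $M\Delta$ and an amplitude nearest to $2M\Delta$. Words of other lengths have empty lists. Since $|\mathcal L(y)|\le50t^{116}\le Q/(2M)$, this defines a list score of range $M$.

*Interference between grids.* An *end* of $\Gamma_j$ is the first or last window index in one of its full cells. An interval of window indices containing no end either lies in one full cell or meets no full cell. In the latter case, we call it *thin* for $\Gamma_j$.

Call $j$ *clean* if the following hold:

- $\Gamma_j$ splits $\sigma_j$;
- each of the $M$ grids has fewer than $J$ full cells;
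- no $\Gamma_{j'}$ with $j'\ne j$ has an end within distance $2k$ of $i_{\sigma_j}$.

Fix the channel realization and a grid $\Gamma_{j'}$, $j'\neq j$, with fewer than $J$ full cells. At most $2J(4k+1)\le10Jk$ indices lie within distance $2k$ of its ends. The indices $i_\sigma$ are distinct, and $\sigma_j$ is still uniform on $\mathcal T$. By (8), this grid violates the third condition with probability at most $10Jkt/m\le30t^{-11}$. Combining this with (10) and (11),
$$\Pr[j\text{ is clean}]\ge\frac1{8t}-Mt^{-9}-30Mt^{-11}\ge\frac1{10t}.\tag{13}$$

*Reading an amplitude.* Fix the channel realization, the types $\sigma_1,\dots,\sigma_M$ and the grids. Suppose that $j$ is clean, and write $i=i_{\sigma_j}$. By symmetry, assume that the $\Gamma_j$-cell of $v_i$ contains $v_{i-k}$.

Choose a frame $F_1\subset[i-k,i]$. The interval $[i+k,i+2k]$ contains at least $3J-1\ge2J$ frames, so one of them, $F_2$, contains no end of $\Gamma_j$. Then $F_1$ lies in one cell of $\Gamma_j$, while $F_2$ either lies in a different full cell or is thin. For every other grid, the two frames lie in the same cell or are both thin.

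With probability at least $1/4$ over the signs, $\xi_j=+1$ on $F_1$ and, unless $F_2$ is thin for $\Gamma_j$, $\xi_j=-1$ on $F_2$. Moreover, the following hold for all grids and frames, except with total probability $e^{-t}$.

- The average sign over a thin frame has absolute value at most $t^{-200}$. Each cell meets such a frame in fewer than $J^8$ points, so Hoeffding's inequality bounds each failure probability by $2\exp(-ht^{-400}/(2J^8))$.
- The density of a frame is within $t^{-200}$ of the average of (12) over that frame. Each failure probability is at most $2\exp(-2ht^{-400})$.

On these events, the density difference $\Delta$ of $F_1$ and $F_2$ is within $3t^{-200}$ of $A_j/M$ or of $A_j/(2M)$. Since $6Mt^{-200}<1/(2Q)$, the list contains $A_j$. By (13), the expected score is at least
$$M\Big(\frac1{40t}-e^{-t}\Big)\ge\frac{t^6}{50}.$$
Thus (9) holds with $b=t^6/50$ and $B=t^7$. This proves (6) and Theorem 1. ∎

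### B. Proof of Theorem 2

We let the states produce equal shares of the survivors at widely separated sampling rates. Fix an integer $R\ge2$. For $k\in[s]$, set
$$p_k=1-d_k=R^{1-2k},\qquad \pi_k=\frac p{s\,p_k},\qquad\text{where }p=\frac{s}{\sum_k1/p_k}.$$
Then $1-\delta=p$. Put $\ell_k=R^{2k}$ for $0\le k\le s$, and $n=\ell_s$.

**Step 1. Reduction to i.i.d. channels with a common input.** Reveal to the receiver the states and the output boundaries of consecutive input blocks of length $n$. Given the states, the blocks pass through independent channels. The input distribution does not depend on the states. A block stays in state $k$ with probability at most $\pi_k$, and contains a change of state with probability at most $\gamma n$. By (2),
$$C\le\frac1n\max_{X}\sum_{k=1}^s\pi_kI(X;Y^{(k)})+\gamma n\log q.\tag{14}$$
Here $X$ is a random word of length $n$, and $Y^{(k)}$ is its output under i.i.d. deletions with probability $d_k$.

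**Step 2. An entropy increment for each state.** For a word $x$, let $\widehat H(x)$ be the entropy of its empirical symbol distribution, with value zero for the empty word. Cut $X$ into segments of length $\ell_k$, and let $e_k$ be the average of $\mathbf E\widehat H$ over these segments. Then $e_0=0$ and $0\le e_k\le\log q$.

Consider one such segment $X'$ in state $k$, with output $Y'$ of length $L$. The length is independent of $X'$ and has mean $R$. Describing $Y'$ by its empirical distribution and its index in the type class gives
$$H(Y'|L)\le\mathbf E\big[q\log(L+1)+L\widehat H(Y')\big]\le q\log(R+1)+R\,\mathbf E\widehat H(X').$$
The second inequality uses concavity. Given $X'$ and $L\ge1$, the expected empirical distribution of $Y'$ is that of $X'$.

Next cut $X'$ into $R^2$ parts $X'_j$ of length $\ell_{k-1}$. Given $X'$ and the output lengths of all parts, their outputs are independent and are determined by $Y'$. A part has exactly one survivor with probability at least $R^{-1}(1-R^{-1})$, and that survivor is uniformly placed. Hence
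$$H(Y'|X',L)\ge R^{-1}(1-R^{-1})\sum_j\mathbf E\widehat H(X'_j).$$

We have $I(X';Y')=H(Y'|L)-H(Y'|X',L)$, and $I(X;Y^{(k)})$ is at most the sum of these quantities over the segments. Therefore
$$I(X;Y^{(k)})\le np_k\Big(e_k-e_{k-1}+\frac{q\log(R+1)+\log q}R\Big).$$

**Step 3. Telescoping.** Since $\pi_kp_k=p/s$, substitution into (14) yields
$$C\le\frac ps\Big(\log q+s\,\frac{q\log(R+1)+\log q}R\Big)+\gamma n\log q.$$
Choosing $R$ large and then $\gamma$ small completes the proof. ∎

## VI. Comparison with I.I.D. Deletions and Genie-Aided Bounds

Let $C_{\rm iid}(\delta)$ be the capacity of the $q$-ary i.i.d. deletion channel. It is at most $(1-\delta)\log q$, and it satisfies (3) with $s=1$. Theorems 1 and 2 therefore give
$$\inf\frac{C}{C_{\rm iid}(\delta)}=\Theta\Big(\frac1s\Big),$$
where the infimum is over all $s$-state channels with $\delta<1$ and the constants are absolute. As $q\to\infty$, the infimum is $(1+o(1))/s$, uniformly in $s$.

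For $s=2$, the chain of Theorem 2 has the form considered in [1, Section VI], with transition probabilities $\gamma\pi_2$ and $\gamma\pi_1$. In that model, memory costs at most an absolute constant factor, and the worst factor tends to two for large alphabets. For binary inputs, nine states suffice to bring $C$ below $C_{\rm iid}(\delta)$, because $1/9$ is less than the constant $0.1185$ of [3].

These conclusions are consistent with the computations in [1], which compare upper bounds. The genie used there reveals states to the transmitter as well as to the receiver. Apply it to the binary channel of Theorem 2 with a fixed block length, and let $\gamma\to0$. The bound tends to the $\pi$-average of the corresponding i.i.d. upper bounds, which is at least $0.1185(1-\delta)$. It can thus exceed the capacity by a factor proportional to $s$. The reason is that the genie lets the transmitter choose a different input for each state, whereas (14) requires one input for all of them.

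## VII. Summary and Conclusions

We proved that every $q$-ary deletion channel driven by an irreducible, aperiodic, input-independent chain with $s$ states conveys $\Omega((\log q)/s)$ bits per received symbol. Examples with deletion probability close to one show that this order is optimal for all $s$ and $q$, and that the leading constant is one as $q\to\infty$. It remains open to find good constants for small alphabets, to decide whether the $\log\log q$ term in (3) is needed, and to treat state-dependent insertions and substitutions.

## Appendix A. Joining Marked Blocks

*Proof of Proposition 2.* Write $u=u(\ell)$ and $\ell_0=\ell$. For $k\ge1$, let $\ell_k$ be the least power of two with $u(\ell_k)\ge2^ku$. Then $u(\ell_k)<2^{k+1}u$ and $\ell_0<\ell_1<\cdots$.

Fix $L\geq1$ and $n=\ell_L$. For each $k\le L$, partition $[n]$ into intervals of length $\ell_k$, called *$k$-blocks*. These partitions are nested. Let $M_k$ be the number of marked $k$-blocks. By Proposition 1(b),
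$$\mathbf EM_0=\overline M:=\lambda n/u,\qquad \mathbf EM_k\le2^{-k}\overline M.\tag{15}$$

**The input.** Give each $k$-block, $k<L$, an independent uniform label of $a_k=\lceil\log(4^{k+2}Bu)\rceil$ bits. The *address* of a $0$-block is the sequence of labels of the $L$ labeled blocks containing it. For every possible address $\omega$, draw an independent copy $W_\omega$ of $W$, and let $\mathbf W=(W_\omega)$. Fill each $0$-block of address $\omega$ with an independent draw from the law of $X_1^\ell$ given $W=W_\omega$. In this proof, $Y$ denotes the output of all $n$ positions.

**Certificates.** A *certificate* is a binary string describing a list of entries and terminated by a zero. Each entry consists of:

1. a one, followed by a flag bit;
2. a number $k<L$, written in unary with $k+1$ bits;
3. labels for levels $0,\dots,k$;
4. two integers $z\ge0$, each written with at most $2\log(1+z)+1$ bits in the Elias code [16].

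The first entry has $k=L-1$. Later entries copy their labels above level $k$ from the preceding entry, so each entry specifies an address. The two integers give the number of output symbols to skip and then the number to select, so each entry also specifies a substring. The certificates form a prefix-free set.

A certificate $\chi$ is *valid* for $y$ if its substrings fit in $y$ and its flagged entries have distinct addresses. Write $\omega_i$ and $y_i$ for the address and substring of entry $i$, and define
$$V(\chi,\mathbf W,y)=\sum_{i\text{ flagged}}\big(f(W_{\omega_i},y_i)-1\big)-|\chi|.$$
For fixed $y$ and valid $\chi$, independence of the messages gives $\mathbf E2^V\le2^{-|\chi|}$. By Kraft's inequality, $F=\log\sum_{\chi\text{ valid}}2^V$ satisfies the hypothesis of (1). Hence
$$I(X_1^n;Y)\ge I(\mathbf W;Y)\ge\mathbf EV(\chi,\mathbf W,Y)\tag{16}$$
for every random valid certificate $\chi$, even one that depends on the messages, labels and deletions.

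We use one entry for each marked $0$-block, from left to right. The entry gives the address $\omega$ of the block and a substring of its output that maximizes $f(W_\omega,\cdot)$. Its number $k$ is the largest level below $L$ at which this block is the first marked $0$-block of its $k$-block. The entry is flagged if no later marked $0$-block has the same address.

**The score.** By stationarity, the expected total score of all entries is $\overline Mb$.

Condition on a given $0$-block being marked, and apply Proposition 1(c) at its first mark. The expected number of later marked $0$-blocks in its $(k+1)$-block is at most $2u(\ell_{k+1})\le2^{k+3}u$. Any of them lying in a different $k$-block has the same address with probability at most $2^{-a_k}$. So the entry is unflagged with probability at most
$$\sum_{k\ge0}\frac{2^{k+3}u}{4^{k+2}Bu}=\frac1B .$$
As the score is at most $B$, the sum over flagged entries in $V$ has expectation at least $\overline M(b-2)$.

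**The length.** Exactly $M_k$ entries contain a label of level $k$. Therefore
$$|\chi|\le1+4M_0+\sum_{k<L}M_k(1+a_k)+2\sum_z\log(1+z),$$
where the last sum is over the $2M_0$ encoded integers. By (15), the second and third terms have total expectation $O(\overline M\log(2Bu))$.

The integers $z$ are the lengths of disjoint intervals of $Y$. Each marked $0$-block contributes two cut points, located within its own output or at its boundary. A cycle meets at most two marked $0$-blocks, so its survivors are cut into at most five pieces. By subadditivity,
$$\sum_zz^\varepsilon\le5\sum_{\text{cycles meeting }[n]}N^\varepsilon .$$
The cycles starting in $[n]$ contribute $\lambda n\kappa_\tau$ to the expectation of the last sum. The cycle containing position $0$ contributes at most $\lambda\mathbf E_\tau T^2$, which does not depend on $n$. We also have
$$\log(1+z)\le\frac1\varepsilon\log(1+z^\varepsilon)\le\frac1\varepsilon\Big(\log(u\kappa_\tau)+\frac{2z^\varepsilon}{u\kappa_\tau}\Big).$$
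It follows that
$$\mathbf E\sum_z\log(1+z)\le\frac{\overline M}\varepsilon\big(2\log(u\kappa_\tau)+10\big)+o(n).$$

Thus (16) is at least $\overline M\big(b-K_1\log(2Bu\kappa_\tau)\big)-o(n)$ for an absolute constant $K_1\ge1$. Divide by $n$, let $L\to\infty$, and use (2). ∎

*Proof of Proposition 3.* Let $K_2=12K_1$, so that $1\le b\le B$. Choose a power of two $\ell$ with $2rB/b\le u(\ell)<4rB/b$, and restrict the signal to $[\ell]$.

Condition on $[\ell]$ being marked. The $r$ cycles starting at its first mark are i.i.d. and independent of the position of that mark. By shift invariance, the expectation of $f^*$ on their survivors is at least $b$. By Proposition 1(d), these cycles lie inside $[\ell]$ except with probability $b/(2B)$. Hence the conditional expectation of $f^*$ on the output of $[\ell]$ is at least $b/2$.

Since $2Bu(\ell)\kappa_\tau\le(2rB\kappa_\tau)^3$, the term subtracted in Proposition 2 is at most $b/4$. We obtain $C\ge\lambda b/(4u(\ell))\ge\lambda b^2/(16rB)$. ∎

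## Appendix B. A Signal for Many Full Cells

*Proof of Proposition 4.* Let $Q=2J^2$. The message consists of independent amplitudes $A_1,\dots,A_J$, uniform on $\{\frac14+\frac i{4Q}:i\in[Q]\}$. Draw an $\ell$-grid. Each cell independently chooses a uniform $j\in[J]$ and a uniform sign, and is filled with independent Bernoulli bits of parameter $\frac12\pm A_j$.

In this proof, a frame is any substring of length $J^6$. An amplitude $a$ is *visible* in $y$ if $y$ contains $J^2$ adjacent frames whose densities all differ from $\frac12+a$ by less than $1/(8Q)$. Let $\mathcal L(y)$ be the set of visible amplitudes if there are at most $J$ of them, and the empty set otherwise. This defines a list score of range $J$.

Fix $\mathcal P$, the message and the grid. Consider two bad events for $X_{\mathcal P}$.

1. Some frame contained in one cell has density at distance at least $1/(8Q)$ from the parameter of that cell. For a given frame, Hoeffding's inequality bounds the probability by $2e^{-J^2/128}$.
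2. Some substring of length $J^8$ that meets every cell in fewer than $2J^6$ points has density at least $5/8$. The contributions of distinct cells are independent, and each bit has mean $1/2$ because of the random sign. For a given substring, Hoeffding's inequality bounds the probability by $e^{-J^2/64}$.

There are at most $2^J$ starting points. So the probability of a bad event is at most $3\cdot2^Je^{-J^2/128}$, which is less than $0.05$ for $J\ge J_0$.

Suppose that neither event occurs and that $a$ is visible. The $J^2$ witnessing frames form a substring of density above $3/4$. Since the second event does not occur, some cell meets this substring in at least $2J^6$ points, and so contains one of these frames. Since the first event does not occur, the parameter of that cell differs from $\frac12+a$ by less than $1/(4Q)$. Hence $a\in\{A_1,\dots,A_J\}$, and at most $J$ amplitudes are visible. Conversely, $A_j$ is visible whenever a full cell chooses $j$ with the plus sign.

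If there are at least $J$ full cells, a given $j$ is chosen in this way with probability at least $1-(1-\frac1{2J})^J>0.39$. The conditional expected score is then at least $(0.39-0.05)J\ge J/3$. Averaging over the grid completes the proof. ∎
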